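\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\BP}{\mathrm{BP}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries Quantum Query Complexity of the Bipartisan Set:\\
Sharp Constants in the Worst Case and for Uniform Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
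\maketitle

\begin{abstract}
The bipartisan set of a tournament is the support of the optimal strategy of
the zero-sum game that the tournament defines. We determine, to leading order,
how many quantum queries are needed to output this set exactly. A tournament on
$N$ vertices can be learned in full with $(1/4+o(1))N^2$ quantum queries, so no
tournament solution is harder than that. Arora and Kumar recently showed that
the Copeland set comes within a constant factor of this limit. We show that the
bipartisan set attains it: its bounded-error quantum query complexity is
$(1/4+o(1))N^2$. Unlike the Copeland set, it also stays quadratic on a
uniformly random tournament, where the complexity is $(1/16+o(1))N^2$. In both
settings, saving any constant fraction of the queries sends the success
probability to zero. Our lower bounds rest on the fact that, on the hard
inputs, reversing two random arcs between winners almost always changes the set
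of winners. Our algorithm for random tournaments uses an approximately optimal
strategy to decide which half of the vertices to examine.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{tournament} on $N$ alternatives specifies a winner for each of the
$\binom N2$ pairs, and a \emph{tournament solution} selects a nonempty set of
alternatives from this information. One of the standard solutions comes from a
game. Two players each name an alternative, and the player whose alternative
wins the comparison receives one unit from the other. This game has a unique
optimal mixed strategy, whose support is the \emph{bipartisan set}
$\BP(T)$~\cite{LLL93,FR92}.

In the \emph{query model} we count the comparisons that an algorithm inspects,
and a \emph{quantum} algorithm may inspect them in superposition. Arora and
Kumar~\cite{AK26} showed that tournament solutions differ widely in this model.
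The top cycle takes $\tilde\Theta(N)$ queries, the uncovered set takes
$\Omega(N^{3/2})$, and the Copeland set takes $\Theta(N^2)$.

We ask how far the last of these bounds can be pushed. First, there is a
ceiling for all tournament solutions: van Dam's algorithm~\cite{vD98} learns
every arc with $(1/4+o(1))N^2$ queries. The bound for the Copeland set does not
say whether a solution, whose output has only $N$ bits, can reach this ceiling.
Second, the hard inputs of~\cite{AK26} are very special. In almost every
tournament, all vertices are kings and only one vertex has maximum
out-degree~\cite{MM24}. On such inputs the top cycle and the uncovered set are
trivial, and $O(N^{3/2})$ queries find the Copeland set. We show that the
bipartisan set, which is not treated in~\cite{AK26}, reaches the ceiling and
remains quadratically hard on random inputs.

\subsection{Results in this paper}\label{sec:results}

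Table~\ref{tab:results} compares our results with earlier ones. We write
$Q(\cdot)$ for worst-case quantum query complexity with error $1/3$. A
\emph{uniform} tournament has independent, unbiased arcs.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
Problem & Worst case & Uniform tournament & Result\\
\midrule
All arcs & $(1/4+o(1))N^2$ & $(1/4+o(1))N^2$ & \cite{vD98,FGGS99}\\
Copeland set & $\Theta(N^2)$ & $O(N^{3/2})$ & \cite{AK26,MM24}\\
Bipartisan set & $(1/4+o(1))N^2$ & $(1/16+o(1))N^2$
 & Thm.~\ref{thm:worst}, \ref{thm:avg-lower}, \ref{thm:avg-upper}\\
\bottomrule
\end{tabular}
\caption{Quantum queries needed on $N$ vertices. For uniform tournaments, the
success probability is taken over the input and the measurements.}
\label{tab:results}
\end{table}

Our first result is that $Q(\BP)=(1/4+o(1))N^2$. More precisely, we give a
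distribution on which, for every fixed $\varepsilon>0$, an algorithm with
$(1/4-\varepsilon)N^2$ queries outputs the bipartisan set with probability
$o(1)$ (Section~\ref{sec:worst}). To leading order, no problem on tournaments
is harder.

Our second result is a sharp threshold for uniform tournaments
(Section~\ref{sec:average}). With $(1/16-\varepsilon)N^2$ queries the success
probability is $o(1)$, and with $(1/16+\varepsilon)N^2$ queries it can be made
$1-o(1)$. About $N/2$ vertices are winners, and $N^2/16$ is the cost of
learning the arcs among them. Thus this cost cannot be avoided, and everything
else is of lower order. Both upper bounds also produce the optimal strategy
itself, so that problem has the same two thresholds. The lower bounds concern
the exact output of the whole set, and we have not optimized the $o(1)$ terms.

The lower bounds have a common source. Call a tournament \emph{fragile} if
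reversing two random arcs between winners almost always changes the bipartisan
set. Section~\ref{sec:fragile} turns fragility into a query bound that loses no
constant factor. Section~\ref{sec:kernel} proves fragility. Two reversals
typically turn the optimal strategy through an angle of at least $N^{-0.96}$,
and among $\Omega(N^{0.98})$ losers with random arcs, one then becomes a
profitable deviation. For the worst case, we construct a distribution on which
almost every vertex wins, enough random losers remain, and the square root of
the density is close to a polynomial of degree $o(N^2)$.

\subsection{Related work}\label{sec:related}

\paragraph{Query complexity of tournament solutions:}
Maiti and Dey~\cite{MD24} proved classical $\Omega(N^2)$ bounds for seven
solutions, including the bipartisan set. As observed in~\cite{AK26}, their
instances hide one decisive arc, which Grover search finds with $O(N)$ queries.
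The quantum bounds of~\cite{GMPR26,AK26} for maximum out-degree and the
Copeland set come from counting problems and the adversary method. They hold in
the worst case and up to constant factors. We know of no earlier quadratic
quantum lower bound for a standard tournament solution on uniform inputs, and
of no earlier determination of a leading constant.

\paragraph{The threshold of half the input:}
For $m$ input bits, about $m/2$ quantum queries are necessary for
parity~\cite{BBCMW01}, for learning the input~\cite{FGGS99}, and for almost all
Boolean functions~\cite{ABSW13}; see~\cite{DHL26} for recent work on
lower-order terms. Ambainis, Ba\v ckurs, Smotrovs and de Wolf~\cite{ABSW13}
explain why the usual adversary bound loses a constant factor here. We follow
them in working with the amplitudes as low-degree polynomials. Our
Lemma~\ref{lem:query} is an elementary uncertainty principle on the Boolean
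cube; see~\cite{PS19} for others.

\paragraph{Zero-sum games:}
Fisher and Reeves~\cite{FR95} found the distribution of the size of the
bipartisan set of a uniform tournament. Brandl~\cite{Bra17} extended this by a
switching argument, which we use. Quadratic quantum lower bounds are known for
specially constructed linear programs~\cite{AGGW20}. Our algorithm starts from
the approximate solver of Bouland et al.~\cite{BGJST23} and then adds violated
constraints, in the spirit of Clarkson~\cite{Cla95}.

\paragraph{Random matrices:}
The net arguments in Section~\ref{sec:kernel} are simple versions of those of
Rudelson and Vershynin for incompressibility, arithmetic structure and no-gaps
delocalization~\cite{RV08,RV16,Ver14}. The resolvent estimates use the standard
Schur complement method. Lemma~\ref{lem:stable} uses the principle that random
hyperplanes cut a low-dimensional set into small cells~\cite{PV14}. We prove
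all the skew-symmetric statements that we need.

\section{Preliminaries}\label{sec:prelims}

We write $\|\cdot\|$ for the Euclidean and operator norms, $x_S$ for the
restriction of a vector to $S$, and $x^+$ for its positive part. Vectors are
extended by zeros when necessary, and inequalities between vectors are
coordinatewise. The letters $c,C$ denote positive absolute constants that may
change between occurrences, and $\tilde O$ hides logarithmic factors.
Logarithms are natural. Numbers of vertices are assumed sufficiently large, and
\emph{w.h.p.}\ means with probability $1-o(1)$.

\subsection{Tournaments and the bipartisan set}

We identify a tournament $T$ on $V=[N]$ with the skew-symmetric matrix $A$ in
which $A_{uv}=1$ if $u$ beats $v$. Its subtournament on $S$ is $A_S$, and
superscripts, as in $A^{e,f}$, list arcs that have been reversed. A probability
vector $p$ is an \emph{optimal strategy} if $Ap\le0$.

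\begin{theorem}[\cite{FR92,LLL93}; see also \cite{Bra17}]\label{thm:unique}
Every tournament has a unique optimal strategy $p$. Its support $\BP(T)$ has
odd size, and $(Ap)_v=0$ if and only if $v\in\BP(T)$.
\end{theorem}

A tournament matrix of even order is invertible, since its square is the
identity modulo~$2$. Hence the kernel of a tournament matrix of odd order is
spanned by one vector $q$, which has no zero coordinate. Moreover,
$\ip aq\ne0$ for every sign vector $a$, as we see by adding a vertex with row
$a$. By Theorem~\ref{thm:unique}, for $|S|$ odd,
\begin{equation}\label{eq:char}
\BP(T)=S\iff A_S\text{ has a kernel vector }p>0,\text{ and }
(Ap)_\ell<0\text{ for all }\ell\notin S.
\end{equation}
\emph{Switching} replaces $A$ by $DAD$, where $D$ is a diagonal matrix of
signs.

\begin{lemma}[Switching]\label{lem:switch}
\begin{enumerate}[label=(\alph*)]
\item For every $A$ and every $S$ of odd size, exactly two matrices $D$ give
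$\BP(DAD)=S$. Hence, for uniform $T$, the set $\BP(T)$ is uniform among the odd
subsets of $V$ and independent of every switching-invariant function of $T$.
\item Let $F'\subseteq F\subseteq V$. If the arcs inside $V\setminus F$ are
fixed and the others are uniform, then $\Pr[\BP(T)\cap F=F']\le2^{1-|F|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the argument of~\cite{Bra17}. By~\eqref{eq:char}, the signs on $S$
must be those of $q$ or of $-q$, where $q$ spans the kernel of $A_S$. Each
remaining sign is then forced.

For (b), it suffices to fix $A$ and show that at most two matrices $D$ with
signs $+1$ outside $F$ give $\BP(DAD)\cap F=F'$. Let $D,D'$ be two such
matrices, with optimal strategies $p,p'$, and put $x=Dp$ and $x'=D'p'$. By
skew-symmetry,
\[
\sum_v x_v(Ax')_v+\sum_v x'_v(Ax)_v=0.
\]
The terms with $v\in F$ vanish and the others are nonpositive, so all terms
vanish. By Theorem~\ref{thm:unique}, $x$ and $x'$ have the same support. Now
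apply (a).
\end{proof}

\paragraph{Quantum query model.}
The input is accessed by the unitary that adds the bit ``$u$ beats $v$'' to an
answer qubit. Only applications of this unitary are counted. After $q$ queries,
the state is a vector-valued polynomial of degree at most $q$ in the
$\binom N2$ signs $A_{uv}$~\cite{BBCMW01}. We use three known algorithms.

\begin{theorem}[\cite{vD98}]\label{thm:vandam}
Any $m$ input bits can be learned with error probability $\eta$ using
$m/2+O(\sqrt{m\log(1/\eta)})$ queries.
\end{theorem}

\begin{theorem}[{\cite[Theorem~4]{BGJST23}}, for a game of value zero]
\label{thm:approx}
A probability vector $x$ with $Ax\le\eta$ can be found w.h.p.\ using
$\tilde O(\sqrt N\eta^{-5/2}+\eta^{-3})$ queries.
\end{theorem}

\begin{fact}[Amplitude estimation and amplification~\cite{BHMT02}]
\label{fact:estimate}
Let $y$ be a known probability vector. With error probability at most $N^{-2}$,
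we can estimate $(Ay)_v$ to within $\theta$ using $\tilde O(1/\theta)$ queries.
With the same error probability and $\tilde O(\sqrt N/\theta)$ queries, we can
either find a vertex $v$ of a given set with $(Ay)_v\ge-\theta$, or correctly
report that $(Ay)_v<0$ throughout that set.
\end{fact}

\subsection{Probabilistic tools}

\begin{fact}\label{fact:prob}
\begin{enumerate}[label=(\alph*)]
\item \textup{\cite[Section~4.4]{Ver18}} There is a constant $K\ge1$ such that a
uniform tournament on $n$ vertices has $\|A\|\le K\sqrt n$ with probability at
least $1-e^{-n}$.
\item \textup{\cite{Erd45}} If $k$ coordinates of $y$ have absolute value at
least $L$ and $a$ is a uniform sign vector, then $\ip ay$ lies in a given
interval of length $2r$ with probability at most $C(1+r/L)/\sqrt k$.
\item \textup{\cite[Theorem~5.3]{BLM13}} If
$\sum_e(\Phi(A)-\Phi(A^e))^2\le v$ for all $A$, then for uniform $A$ we have
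$\Pr[\Phi\le\E\Phi-t]\le e^{-ct^2/v}$.
\end{enumerate}
\end{fact}

For $\tau>0$, let $R=(A+\tau I)^{-1}$. Skew-symmetry gives, for every real
vector $b$,
\begin{equation}\label{eq:res}
\|R\|\le1/\tau,\qquad \|RA\|\le1,\qquad \ip b{Rb}=\tau\|Rb\|^2.
\end{equation}
Also, $\tr R=\sum_j\tau/(\tau^2+\lambda_j^2)$, where the $\lambda_j$ are the
eigenvalues of the Hermitian matrix $iA$. Let $R_0$ be the corresponding matrix
for the tournament with vertex $1$ deleted, and let $a$ list the arcs at vertex
$1$. The Schur complement formula and eigenvalue interlacing give
\begin{equation}\label{eq:schur}
R_{11}=\frac1{\tau+\ip a{R_0a}},\qquad |\tr R-\tr R_0|\le\frac2\tau.
\end{equation}
For uniform $a$, the nonnegative variable $\ip a{R_0a}$ has mean $\tr R_0$. Its
variance is at most $2\sum_{u,v}(R_0)_{uv}^2=2\tr R_0/\tau$.

\section{A Query Lower Bound for Fragile Tournaments}\label{sec:fragile}

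\begin{definition}
A tournament $T$ with $|\BP(T)|\ge3$ is \emph{$\beta$-fragile} if
$\Pr_{e,f}[\BP(T^{e,f})=\BP(T)]\le\beta$, where $e$ and $f$ are independent
uniform arcs inside $\BP(T)$.
\end{definition}

In the next lemma, $\psi$ will be the final state of an algorithm, possibly
multiplied by a weight, and $\Pi_S$ will project onto the output $S$.

\begin{lemma}\label{lem:query}
Let $\mathcal G$ be the set of $\beta$-fragile tournaments with
$|\BP(T)|\ge k$. Let $\varepsilon>0$, let $\psi$ be a vector-valued polynomial
of degree at most $\frac{1-\varepsilon}2\binom k2$, and let
$(\Pi_S)_{S\subseteq V}$ be mutually orthogonal projections. Then, for
uniform~$T$,
\[
\E\bigl[\mathbf 1_{\mathcal G}(T)\,\|\Pi_{\BP(T)}\psi(T)\|^2\bigr]
\le\frac\beta{\varepsilon^2}\,\E\|\psi(T)\|^2.
\]
\end{lemma}

\begin{proof}
Fix $S$ with $|S|\ge k$. On functions of $T$, let $M$ be the operator that
averages over the reversal of one arc inside $S$. Let $P$ be multiplication by
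the indicator of $\{T\in\mathcal G:\BP(T)=S\}$. The matrix $PM^2P$ is symmetric
and nonnegative, and by fragility its row sums are at most $\beta$. Hence
$\|PM\|^2=\|PM^2P\|\le\beta$.

A multilinear monomial with $j$ variables inside $S$ is an eigenfunction of $M$
with eigenvalue $1-2j/\binom{|S|}2$. This is at least $\varepsilon$ for every
monomial of $g=\Pi_S\psi$. Therefore $g=Mg'$ with
$\|g'\|_{L^2}\le\|g\|_{L^2}/\varepsilon$, and
$\|Pg\|_{L^2}^2\le\beta\varepsilon^{-2}\|g\|_{L^2}^2$. Summing over $S$ proves
the lemma.
\end{proof}

\section{The Kernel of a Random Tournament}\label{sec:kernel}

In this section we prove a criterion for fragility. The worst-case bound will
require a union bound over many possible sets of winners, so we need properties
that fail with exponentially small probability.

\subsection{Typical tournaments}

Put $\gamma=0.001$ and $\delta=\delta_n=(\log n)^{-1/2}$. Let
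$c_0\in(0,\gamma)$ be a constant, chosen in the proof below. A unit vector in
$\R^n$ is \emph{spread} if at least $c_0n$ of its coordinates have absolute
value between $c_0/\sqrt n$ and $1/(c_0\sqrt n)$. A spread vector $p$ is
\emph{smooth} if
\[
\dist(tp,\Z^n)\ge n^\gamma\qquad
\text{whenever } c_0\sqrt n/4\le t\le n^{0.97}.
\]

\begin{definition}
A tournament $A$ on $n$ vertices is \emph{typical} if:
\begin{enumerate}[label=(T\arabic*)]
\item $\|A\|\le K\sqrt n$;
\item every unit vector $x$ with $\|Ax\|_1<n/4$ is spread;
\item every spread vector $x$ satisfies
\[
\#\{v:|x_v|\le n^{-1/2-\gamma}\}+\#\{v:|(Ax)_v|\le n^{-\gamma}\}
\le(1+\delta)n;
\]
\item every spread vector in the kernel of $A$ is smooth;
\item for $\tau=n^{0.4}$, all but at most $\delta n$ vertices $v$ have
$R_{vv}\ge1/(4\sqrt n)$.
\end{enumerate}
\end{definition}

Typicality is invariant under switching. If $A$ is typical and $n$ is odd, its
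unit kernel vector is smooth by (T2) and (T4). By (T3), at most $\delta n$ of
its coordinates have absolute value at most $n^{-0.501}$.

\begin{proposition}\label{prop:typical}
A uniform tournament on $n$ vertices is typical with probability at least
$1-e^{-cn}$.
\end{proposition}

\begin{proof}
By Fact~\ref{fact:prob}(a), it suffices to bound the probability that (T1)
holds and another property fails.

\emph{Property (T2).} Fix a unit vector $x$. Khintchine's inequality gives
$\E\|Ax\|_1\ge\sum_v\sqrt{(1-x_v^2)/2}\ge2n/3$. Reversing the arc $uv$ changes
$\|Ax\|_1$ by at most $2|x_u|+2|x_v|$, and the squares of these bounds sum to
at most $8n$. The bounded differences inequality gives
$\Pr[\|Ax\|_1<n/2]\le e^{-n/144}$.

A unit vector that is not spread is within $c_0$ of a vector with at most
$2c_0n$ nonzero coordinates. If $c_0$ is small enough, the unit vectors that
are not spread therefore have a $1/(4K)$-net of at most $e^{n/200}$ unit
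vectors. Under (T1), the map $x\mapsto\|Ax\|_1$ is $Kn$-Lipschitz. A union
bound over the net proves the claim.

\emph{Two counting bounds.} Suppose that $y$ has absolute value at least $L$ on
a set $J$ of $k$ coordinates, and let $I\subseteq[n]$. Condition on all arcs
except those between $J$ and $I\setminus J$. The entries $(Ay)_v$ with
$v\in I\setminus J$ are then independent, so Fact~\ref{fact:prob}(b) gives
\begin{equation}\label{eq:smallball}
\Pr\bigl[|(Ay)_v|\le r\text{ for all }v\in I\bigr]
\le\bigl(C(1+r/L)/\sqrt k\bigr)^{|I|-k},
\end{equation}
provided the base is at most $1$. Next, for $B\ge1$, consider integer vectors
with at most $d$ nonzero coordinates and norm at most $B\sqrt n$. Their
$\ell_1$-norm is at most $Bn$, so their number is at most
\begin{equation}\label{eq:count}
4^n\binom{\lfloor Bn\rfloor+d}d\le C^nB^d.
\end{equation}

\emph{Property (T3).} Suppose that a spread $x$ has counts $k_1,k_2$ with
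$k_1+k_2>(1+\delta)n$. Let $y$ be a nearest integer vector to $tx$, where
$t=n^{1/2+\gamma}/3$. Then $\|y\|\le n^{1/2+\gamma}$, at least $k_1$
coordinates of $y$ vanish, and at least $c_0n$ have absolute value at least
$L=c_0n^\gamma/4$. By (T1), $\|A(y-tx)\|\le Kn/2$. Hence
$|(Ay)_v|\le2K\sqrt{n/\delta}$ on a set $I$ of at least $k_2-\delta n/4$
vertices.

Apply~\eqref{eq:smallball} with $k=\lfloor\delta n/4\rfloor$, and sum over $I$
and $y$ using~\eqref{eq:count}. For given $k_1,k_2$, the probability is at most
\[
C^n\,n^{\gamma(n-k_1)}\bigl(Cn^{-\gamma}/\delta\bigr)^{k_2-\delta n/2}
\le(C/\delta)^n\,n^{-\gamma\delta n/2}\le e^{-n}.
\]
There are at most $(n+1)^2$ choices of $k_1,k_2$.

\emph{Property (T4).} Suppose that $p$ is spread, $Ap=0$, and
$\|y-tp\|<n^\gamma$ for some $y\in\Z^n$ and some $t$ in the given range. At
least $c_0n$ coordinates satisfy $|tp_v|\ge c_0^2/4$, so $y$ has at least
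$k=\lfloor c_0n/2\rfloor$ nonzero coordinates. By (T1),
$\|Ay\|\le Kn^{1/2+\gamma}$, so $|(Ay)_v|\le Cn^\gamma$ on at least
$(1-\gamma)n$ vertices. Also $\|y\|\le2n^{0.97}$. By~\eqref{eq:smallball} with
$L=1$ and by~\eqref{eq:count}, the probability is at most
\[
C^n\,n^{0.47n}\bigl(Cn^{\gamma-1/2}\bigr)^{(1-2\gamma)n}\le e^{-n}.
\]

\emph{Property (T5).} Let $g=\E R_{11}$. By~\eqref{eq:schur} and Jensen's
inequality, $g\ge1/(\tau+2/\tau+ng)$. Hence $g\ge1/(2\sqrt n)$.

Fix a set $U$ of at least $\delta n$ vertices, with coordinate projection
$\Pi$, and put $\Phi=\tr(\Pi R)$. Reversing $e=uv$ adds to $A$ a matrix
$\Delta$ of rank $2$ and norm $2$. The new resolvent $R'$ satisfies
$R-R'=R\Delta R-R\Delta R\Delta R'$. With $H=R\Pi R$, we obtain
\[
|\Phi(A)-\Phi(A^e)|\le2|H_{uv}|+2|H_{vu}|+8/\tau^3.
\]
Since $\|H\|\le\tau^{-2}$, the squares of these differences sum to at most
$C(n/\tau^4+n^2/\tau^6)\le Cn^{-0.4}$. Fact~\ref{fact:prob}(c) gives
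$\Pr[\Phi\le|U|/(4\sqrt n)]\le\exp(-c\delta^2n^{1.4})$. A union bound over $U$
completes the proof.
\end{proof}

\subsection{Reversing two arcs}

We first show that two reversals move the kernel vector.

\begin{lemma}\label{lem:move}
Let $A$ be typical of odd order $n$, with unit kernel vector $p$. For all but a
$10\delta$ fraction of the pairs $(e,f)$, both unit kernel vectors $p'$ of
$A^{e,f}$ satisfy $\|p'-p\|\ge n^{-0.96}$.
\end{lemma}

\begin{proof}
Take $\tau=n^{0.4}$. Each column of $R$ has norm at most $1/\tau$, so only
$O(n^{1.2})$ entries of $R$ exceed $1/(32\sqrt n)$ in absolute value. Thus, for
all but a $10\delta$ fraction of the pairs, $e$ and $f$ have a set $U$ of four
distinct endpoints, and all distinct $u,v\in U$ satisfy
\[
|p_v|>n^{-0.501},\qquad R_{vv}\ge\frac1{4\sqrt n},\qquad
|R_{uv}|\le\frac1{32\sqrt n}.
\]
For $b$ supported on $U$, this gives $\ip b{Rb}\ge\|b\|^2/(8\sqrt n)$.
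By~\eqref{eq:res}, $\|Rb\|\ge cn^{-0.45}\|b\|$.

Suppose that $\|p'-p\|<n^{-0.96}$. The vector $b=Ap'=(A-A^{e,f})p'$ is
supported on $U$ and has norm $2\|p'_U\|\ge n^{-0.501}$. Hence
\[
\|p'-p\|\ge\|RA(p'-p)\|=\|Rb\|\ge cn^{-0.951},
\]
which is a contradiction.
\end{proof}

Next we show that a random row notices such a movement. The scale is much finer
than the $n^{-1/2}$ accuracy of the central limit theorem, and this is why we
need smoothness.

\begin{lemma}\label{lem:cross}
Let $p\in\R^n$ be smooth, and extend it by at most $2n$ zeros. Let $x$ be a
unit vector such that $\phi=\|x-p\|$ lies in $[n^{-0.96},3/2]$. For a uniform
sign vector $a$,
\[
\Pr\bigl[\ip ap<0\text{ and }\ip ax\ge\phi/\log^2n\bigr]\ge\phi/\log^7n.
\]
\end{lemma}

\begin{proof}
Let $I$ be the set of coordinates that witness that $p$ is spread, and put
$\sigma^2=\|p_I\|^2\ge c_0^3$. Write the unit vector $(x-p)/\phi$ as
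$\alpha p+w$ with $\ip{w_I}{p_I}=0$. Then $|\alpha|\le1/\sigma$. The inner
product of $(x-p)/\phi$ with $p$ is $-\phi/2$, so $1/2\le\|w\|\le C$. With
$X=\ip ap$ and $Y=\ip aw$, we have
\begin{equation}\label{eq:decomp}
\ip ax=(1+\alpha\phi)X+\phi Y.
\end{equation}
Put $\lambda=\log n$, $s=\phi/\lambda^4$ and $\mu=2s\lambda$, and consider the
weight
\[
G=e^{-(X+\mu)^2/(2s^2)}
=\frac s{\sqrt{2\pi}}\int e^{it(X+\mu)}e^{-s^2t^2/2}\,dt.
\]
We estimate $\E[GY^j]$ for $j=0,1,2$.

\emph{Large frequencies.} Expanding $Y^j$ bounds $|\E[e^{itX}Y^j]|$ by $Cn$
times the largest product $\prod_v|\cos(tp_v)|$ with at most two factors
omitted. We use $|\cos\pi z|\le\exp(-\pi^2\dist(z,\Z)^2/2)$. For
$\lambda\le|t|\le\pi c_0\sqrt n/4$, the coordinates in $I$ make this product at
most $e^{-c\lambda^2}$. For $\pi c_0\sqrt n/4\le|t|\le\pi n^{0.97}$, smoothness
makes it at most $\exp(-n^{2\gamma})$. For larger $|t|$, we have
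$s|t|\ge n^{0.01}/\lambda^4$, and the factor $e^{-s^2t^2/2}$ is negligible.
Thus the range $|t|\ge\lambda$ contributes $n^{-\omega(1)}$.

\emph{Small frequencies.} Write $X=X_1+X_2$ and $Y=Y_1+Y_2$, where $X_1,Y_1$
are the sums over $I$. Let $|t|\le\lambda$ and put
$\chi=\prod_{v\in I}\cos(tp_v)$ and $\xi=\sum_{v\in I}w_v\tan(tp_v)$. Then
\[
\E e^{itX_1}=\chi,\quad \E[e^{itX_1}Y_1]=i\chi\xi,\quad
\E[e^{itX_1}Y_1^2]
=\chi\Bigl(\|w_I\|^2-\xi^2+\sum_{v\in I}w_v^2\tan^2(tp_v)\Bigr).
\]
On $I$ we have $|p_v|\le C/\sqrt n$, and $\ip{w_I}{p_I}=0$. Taylor expansion
therefore gives $\chi=e^{-\sigma^2t^2/2}+O(\lambda^4/n)$ and
$\xi=O(\lambda^3/n)$. Put $Z_0=1$, $Z_1=Y_2$ and $Z_2=\|w_I\|^2+Y_2^2$. By
independence,
\[
\E[e^{itX}Y^j]=e^{-\sigma^2t^2/2}\,\E[e^{itX_2}Z_j]+O(n^{-1/2}).
\]
We integrate over $t$, and then drop the shift $\mu=O(\lambda^{-3})$ from the
resulting Gaussian. With $\nu^2=\sigma^2+s^2=\Theta(1)$, this yields
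\[
\E[GY^j]=\frac s\nu\,\E\bigl[e^{-X_2^2/(2\nu^2)}Z_j\bigr]+O(s/\lambda^3).
\]
For $j=1$, the expectation on the right vanishes by the symmetry $a\mapsto-a$.
For $j=2$, we have $\E Z_2=\|w\|^2\ge1/4$, $\E Z_2^2\le C$ and $\E X_2^2\le1$.
By Cauchy--Schwarz, $\E[Z_2\mathbf 1_{|X_2|\le C}]\ge1/8$ for a large enough
constant $C$. Hence
\[
\E G\le Cs,\qquad |\E[GY]|\le Cs/\lambda^3,\qquad \E[GY^2]\ge cs.
\]

\emph{Conclusion.} We have $|Y|\le C\sqrt n$, and Hoeffding's inequality gives
$\Pr[|Y|>\lambda]=n^{-\omega(1)}$. So $\E[G|Y|]\ge cs/\lambda$, and therefore
$\E[GY^+]\ge cs/\lambda$. For a small constant $c_1$, the outcomes with
$Y<c_1/\lambda$ contribute at most half of this. The outcomes with $Y>\lambda$
or $|X+\mu|>s\lambda$ contribute $n^{-\omega(1)}$. It follows that
\[
\Pr\bigl[-3s\lambda\le X\le-s\lambda\text{ and }Y\ge c_1/\lambda\bigr]
\ge cs/\lambda^2\ge\phi/\lambda^7.
\]
On this event $X<0$, and~\eqref{eq:decomp} gives
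$\ip ax\ge c_1\phi/\lambda-C\phi/\lambda^3\ge\phi/\lambda^2$.
\end{proof}

Together, the two lemmas give the criterion.

\begin{proposition}\label{prop:fragile}
Let $F\subseteq V$ with $|F|\ge N^{0.98}$. Let $T$ be a random tournament in
which the arcs meeting $F$ are uniform and independent, both of each other and
of the remaining arcs. Suppose that w.h.p.\ $S=\BP(T)$ has size at least $N/3$
and $A_S$ is typical. Then w.h.p.\ $T$ is $20\delta_N$-fragile.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:switch}(b), w.h.p.\ $|F\setminus S|\ge|F|/3$. Condition on
$S$ and on all arcs except those between $F\setminus S$ and $S$. We may assume
that this bound holds, that $|S|\ge N/3$, and that $A_S$ is typical. Let $p>0$
be the unit kernel vector of $A_S$. By~\eqref{eq:char}, the rows
$a_\ell\in\{\pm1\}^S$ of the vertices $\ell\in F\setminus S$ are independent
and uniform subject to $\ip{a_\ell}p<0$.

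Fix a pair $(e,f)$ that satisfies Lemma~\ref{lem:move} for $A_S$. If
$A_S^{e,f}$ has no positive kernel vector, then $\BP(T^{e,f})\ne S$. Otherwise,
its positive unit kernel vector $p'$ satisfies
$|S|^{-0.96}\le\|p'-p\|\le\sqrt2$. By Lemma~\ref{lem:cross}, each $\ell$ has
$\ip{a_\ell}{p'}>0$ with probability at least $N^{-0.97}$. A single such $\ell$
forces $\BP(T^{e,f})\ne S$. Thus $\BP(T^{e,f})=S$ has probability at most
$\exp(-N^{0.01}/3)$. A union bound over the at most $N^4$ pairs completes the
proof.
\end{proof}

\section{The Bipartisan Set in the Worst Case}\label{sec:worst}

To reach $N^2/4$ with Lemma~\ref{lem:query}, almost every vertex must be a
winner. Such tournaments are exponentially rare. We concentrate the uniform
measure on them with a weight of low degree.

\paragraph{Construction:}
Let $n$ be the largest odd integer with $n\le N-N^{0.98}$, and put $V_0=[n]$
and $F=V\setminus V_0$. Choose $T_0$ uniformly among the tournaments on $V$
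whose subtournament on $V_0$ has bipartisan set $V_0$. For $t\ge0$, obtain
$T_t$ by resampling each arc independently with probability $1-e^{-t}$. Let
$f_t$ be the density of $T_t$ with respect to the uniform distribution. It
depends only on the arcs inside $V_0$, and $f_t\le2^{n-1}$ by
Lemma~\ref{lem:switch}(a).

\begin{lemma}\label{lem:large}
Uniformly for $t\le N^{-1/2}$, w.h.p.\ the tournament $T_t$ is
$20\delta_N$-fragile and satisfies $|\BP(T_t)|\ge(1-3\delta_N)N$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:switch}(a), $f_0$ has average $1$ on every switching class.
Resampling commutes with switching, so the same holds for $f_t$. Hence
switching-invariant events have the same probability for $T_0$ and $T_t$ as for
a uniform tournament. In particular, w.h.p.\ the matrix $A$ of $T_t$ and the
subtournament of $T_0$ on $V_0$ are both typical.

\emph{Size.} Let $x\ge0$ be the unit kernel vector of that subtournament. Given
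the subtournament, every entry of $Ax$ has mean zero. Its variance is at most
$2t$ on $V_0$ and equals $1$ on $F$. So $\E\|Ax\|^2\le2N^{0.98}$, and w.h.p.\
$\|Ax\|\le N^{0.495}$.

Let $p$ be the optimal strategy of $T_t$, scaled to unit length. Then
\[
\sum_v x_v|(Ap)_v|=-\ip x{Ap}=\ip{Ax}p\le N^{0.495}.
\]
All but $\delta_nn+|F|$ coordinates of $x$ exceed $N^{-0.501}$. Hence the
number of $v$ with $|(Ap)_v|>N^{-\gamma}$ is at most
$\delta_nn+|F|+N^{0.997}\le2\delta_NN$. By (T1) and Cauchy--Schwarz,
$\|Ap\|_1=o(N)$, so $p$ is spread by (T2). By (T3), at most $3\delta_NN$
coordinates of $p$ vanish.

\emph{Fragility.} Fix $S$ with $|S|\ge(1-3\delta_N)N$. The bound on $f_t$,
Lemma~\ref{lem:switch}(a) and Proposition~\ref{prop:typical} give
\[
\Pr[\BP(T_t)=S\text{ and }A_S\text{ is not typical}]
\le2^{n-1}\cdot2^{1-N}e^{-cN}\le e^{-cN}.
\]
There are only $e^{o(N)}$ such sets, so Proposition~\ref{prop:fragile} applies.
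\end{proof}

The weight comes from the standard inequality between entropy production and
the Dirichlet form; see~\cite{DS96}.

\begin{lemma}\label{lem:weight}
There are $t\in(0,N^{-1/2})$ and a polynomial $h$ of degree at most $N^{7/4}$
such that, under the uniform distribution, $\E h^2\le1$ and
$\E(h-\sqrt{f_t})^2\le N^{-1/4}$.
\end{lemma}

\begin{proof}
Let $\mathcal Lg=\frac12\sum_e(g-g^e)$, where $g^e(T)=g(T^e)$. This operator
multiplies each multilinear monomial by its degree, and
$f_t=e^{-t\mathcal L}f_0$. The entropy $H(t)=\E[f_t\log f_t]$ lies in $[0,N]$.
For $t>0$, the inequality $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$ gives
\[
-H'(t)=\frac14\sum_e\E\bigl[(f_t-f_t^e)(\log f_t-\log f_t^e)\bigr]
\ge4\,\E\bigl[\sqrt{f_t}\,\mathcal L\sqrt{f_t}\bigr].
\]
By the mean value theorem, $-H'(t)\le N^{3/2}$ for some $t\in(0,N^{-1/2})$. The
squared Fourier coefficients of $\sqrt{f_t}$ then form a probability
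distribution with mean degree at most $N^{3/2}$. Let $h$ be the part of
$\sqrt{f_t}$ of degree at most $N^{7/4}$, and apply Markov's inequality.
\end{proof}

\begin{theorem}\label{thm:worst}
There are distributions on $N$-vertex tournaments on which, for every fixed
$\varepsilon>0$, every quantum algorithm with at most $(1/4-\varepsilon)N^2$
queries outputs the bipartisan set with probability $o(1)$. Consequently,
$Q(\BP)=(1/4+o(1))N^2$.
\end{theorem}

\begin{proof}
Take $t$ and $h$ from Lemma~\ref{lem:weight}. Define $\mathcal G$ as in
Lemma~\ref{lem:query}, with $\beta=20\delta_N$ and
$k=\lceil(1-3\delta_N)N\rceil$. Let $\psi(T)$ be the final state of the
algorithm, which is a unit vector. The polynomial $h\psi$ has degree at most
$(1/4-\varepsilon)N^2+N^{7/4}\le\frac{1-\varepsilon}2\binom k2$. By the
triangle inequality and Lemma~\ref{lem:query},
\[
\E\bigl[f_t\mathbf 1_{\mathcal G}\|\Pi_{\BP(T)}\psi\|^2\bigr]^{1/2}
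\le\E\bigl[\mathbf 1_{\mathcal G}\|\Pi_{\BP(T)}h\psi\|^2\bigr]^{1/2}+N^{-1/8}
\le\frac{\sqrt\beta}\varepsilon+N^{-1/8}=o(1).
\]
The square of the left side is the probability that $T_t\in\mathcal G$ and the
algorithm succeeds on $T_t$. By Lemma~\ref{lem:large},
$\Pr[T_t\notin\mathcal G]=o(1)$. This proves the lower bound. The upper bound
is Theorem~\ref{thm:vandam} with $m=\binom N2$.
\end{proof}

\section{The Bipartisan Set of a Uniform Tournament}\label{sec:average}

In this section $T$ is uniform, $p$ is its optimal strategy, $S=\BP(T)$, and
$\hat x=x/\|x\|$ for a nonzero vector $x$. By Lemma~\ref{lem:switch}(a) and
Proposition~\ref{prop:typical}, w.h.p.
\begin{equation}\label{eq:good}
\bigl||S|-N/2\bigr|\le N^{2/3},\qquad\text{and both $A$ and $A_S$ are typical.}
\end{equation}
In that case $\hat p$ is smooth as a vector on $S$. In particular,
$\|\hat p\|_1=\Theta(\sqrt N)$ and $\|p\|=\Theta(N^{-1/2})$.

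\subsection{Lower bound}

\begin{theorem}\label{thm:avg-lower}
For every fixed $\varepsilon>0$, a quantum algorithm with at most
$(1/16-\varepsilon)N^2$ queries outputs the bipartisan set of a uniform
tournament with probability $o(1)$.
\end{theorem}

\begin{proof}
By~\eqref{eq:good} and Proposition~\ref{prop:fragile} with $F=V$, w.h.p.\ $T$
is $20\delta_N$-fragile and $|S|\ge k=\lceil N/2-N^{2/3}\rceil$. Since
$\frac12\binom k2=(1/16-o(1))N^2$, Lemma~\ref{lem:query} applies to the final
state of the algorithm.
\end{proof}

\subsection{Approximately optimal strategies}

Although the set $S$ is fragile, the vector $p$ can be approximated cheaply. To
prove this, we first show that few vertices are close to changing their status
and that $A_S$ has few small singular values.

\begin{lemma}\label{lem:few}
Let $\kappa=\kappa(N)\ge N^{-0.1}$. W.h.p.\ there are at most $\kappa N\log N$
objects of each of the following kinds:
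\begin{enumerate}[label=(\alph*)]
\item vertices $v\in S$ with $\hat p_v\le\kappa/\sqrt N$;
\item vertices $v\notin S$ with $|(A\hat p)_v|\le\kappa$;
\item singular values of $A_S$ that are at most $\kappa\sqrt N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $S$, of size $n\ge N/3$. By Markov's inequality, it suffices to
show that each count has expectation $O(\kappa N)$. The counts (a) and (c) are
switching-invariant functions of $A_S$, if (a) is read with absolute values. For
these we may therefore take $A_S$ uniform. We ignore events of probability
$e^{-cN}$. By Fact~\ref{fact:prob}(b), a spread vector $q$ satisfies
\begin{equation}\label{eq:anti}
\Pr_a[|\ip aq|\le r]\le C(r+N^{-1/2}).
\end{equation}

(a) For distinct $u,v\in S$, let $q$ be a unit kernel vector of
$A_{S\setminus\{u,v\}}$, which we may assume to be spread. Let $a_u,a_v$ be the
columns of $u,v$ on $S\setminus\{u,v\}$. From $\ip q{A_S\hat p}=0$ we get
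$\hat p_u\ip{a_u}q+\hat p_v\ip{a_v}q=0$. Thus
$|\hat p_u|\le(\kappa/c_0)|\hat p_v|$ implies
$|\ip{a_v}q|\le(\kappa/c_0)|\ip{a_u}q|$. The vectors $q,a_u,a_v$ are
independent and $\E|\ip{a_u}q|\le1$, so this has probability $O(\kappa)$
by~\eqref{eq:anti}. The expected number of such pairs $(u,v)$ is
$O(\kappa n^2)$. When $\hat p$ is spread, each vertex $u$ counted in (a) lies
in at least $c_0n-1$ of them.

(b) Given $A_S$, the row of a vertex outside $S$ is uniform conditioned on an
event of probability $1/2$. Apply~\eqref{eq:anti}.

(c) Take the resolvent $R$ of $A_S$ with $\tau=\kappa\sqrt N$. By Chebyshev's
inequality, $\ip a{R_0a}<\tr R_0/2$ has probability at most
$8/(\tau\tr R_0)$. Since $R_{11}\le1/\tau$, equation~\eqref{eq:schur} gives
$\E_aR_{11}\le3/\tr R_0$, and then $\E[R_{11}\tr R]\le4$. Summing over the
vertices gives $\E(\tr R)^2\le4n$. Each singular value at most $\tau$
contributes at least $1/(2\tau)$ to $\tr R$. So the expected count is at most
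$4\tau\sqrt n$.
\end{proof}

From now on, let
\[
\eta=N^{-0.58},\qquad r=N^{-0.509},\qquad\theta=N^{-0.505}.
\]

\begin{lemma}\label{lem:stable}
W.h.p., every probability vector $x$ with $Ax\le\eta$ satisfies
$\|x-p\|\le r$.
\end{lemma}

\begin{proof}
Let $\kappa=N^{-0.02}$, so that $\eta=\kappa^4/\sqrt N$.

\emph{A small family of test vectors.} Condition on $S$ and $A_S$, assuming
that they satisfy~\eqref{eq:good} and Lemma~\ref{lem:few}(c). For
$E\subseteq V$ with $|E|\le3\kappa N\log N$, consider the submatrix of $A$ with
rows $S\setminus E$ and columns $S\cup E$. Let $Z_E$ be the span of its right
singular vectors with singular value at most $\kappa\sqrt N$, including its
kernel. The conditions $z_{E\setminus S}=0$ and $(Az)_{E\cap S}=0$ define a
subspace of $Z_E$ of codimension at most $|E|$, on which
$\|A_Sz\|\le\kappa\sqrt N\|z\|$. Hence $\dim Z_E\le4\kappa N\log N$. Choose a
$\kappa$-net of the unit sphere of $Z_E$, depending only on the arcs inside
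$S\cup E$. All these nets together have $\exp(O(\kappa N\log^2N))$ points.

Fix $E$, condition on the arcs inside $S\cup E$, and fix a point $z$ of its net
with $\sqrt\kappa\le\|z-\hat p\|\le3/2$. At least $N/3$ vertices lie outside
$S\cup E$. Their rows on $S\cup E$ are independent and uniform subject to
$\ip a{\hat p}<0$. By Lemma~\ref{lem:cross} and the Chernoff bound, at least
$\sqrt\kappa N/(6\log^7N)$ of them have $\ip az\ge\sqrt\kappa/\log^2N$, except
with probability $\exp(-c\sqrt\kappa N/\log^7N)$. By a union bound, w.h.p.\
every point $z$ of every net satisfies
\begin{equation}\label{eq:net}
\sqrt\kappa\le\|z-\hat p\|\le3/2\quad\Longrightarrow\quad
\|(Az)^+\|\ge\kappa^{0.8}\sqrt N.
\end{equation}

\emph{Approximating $x$.} Now assume~\eqref{eq:good}, \eqref{eq:net} and all of
Lemma~\ref{lem:few}. Since $\|x\|\ge N^{-1/2}$, we have $A\hat x\le\kappa^4$.
Also $\ip{\hat p}{A\hat x}=-\ip{\hat x}{A\hat p}\ge0$ and
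$\|\hat p\|_1\le\sqrt N$. Therefore
\[
\sum_v\hat x_v|(A\hat p)_v|\le\kappa^4\sqrt N,\qquad
\sum_v\hat p_v|(A\hat x)_v|\le2\kappa^4\sqrt N.
\]
Let $E$ consist of the vertices $v\notin S$ with $\hat x_v>\kappa^2/\sqrt N$
and the vertices $v\in S$ with $|(A\hat x)_v|>\kappa^2$. A vertex of $E$ that
is not counted in Lemma~\ref{lem:few}(a) or (b) contributes at least
$\kappa^3/\sqrt N$ to one of these sums. So $|E|\le3\kappa N\log N$.

The restriction $x'$ of $\hat x$ to $S\cup E$ satisfies
$\|x'-\hat x\|\le\kappa^2$ and
$\|(Ax')_{S\setminus E}\|\le(K+1)\kappa^2\sqrt N$. Thus $x'$ is within
$(K+1)\kappa$ of $Z_E$, and $\hat x$ is within $C\kappa$ of a net point $z$. It
follows that
\[
\|(Az)^+\|\le\|(A\hat x)^+\|+\|A(z-\hat x)\|\le C\kappa\sqrt N.
\]
Since $\hat x$ and $\hat p$ are nonnegative,
$\|z-\hat p\|\le\sqrt2+C\kappa\le3/2$. So~\eqref{eq:net} forces
$\|z-\hat p\|<\sqrt\kappa$, and $\|\hat x-\hat p\|\le2\sqrt\kappa$. The
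$\ell_1$-norms of $\hat x$ and $\hat p$ then differ by at most
$2\sqrt{\kappa N}$, while $\|\hat p\|_1=\Theta(\sqrt N)$. Dividing each vector
by its $\ell_1$-norm gives $\|x-p\|\le C\sqrt{\kappa/N}\le r$.
\end{proof}

\subsection{The algorithm}

The algorithm learns a subtournament on about half of the vertices, which
contains almost all winners. It then adds vertices until no winner is missing.
For a probability vector $x$ and $W\subseteq V$, let $\mathcal K(x,W)$ be the
set of probability vectors supported on $W$ within distance $4r$ of $x$. If
this set is nonempty, the minimax theorem and skew-symmetry provide
$y\in\mathcal K(x,W)$ with
\begin{equation}\label{eq:restricted}
\ip{y'}{Ay}\le0\qquad\text{for all }y'\in\mathcal K(x,W).
\end{equation}
We fix a rule that selects such a $y$ from $x$, $W$ and $A_W$ alone.

\begin{enumerate}[label=\arabic*.]
\item Find a probability vector $x$ with $Ax\le\eta/2$
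(Theorem~\ref{thm:approx}). Round it to a probability vector whose entries are
multiples of $N^{-2}$, so that $Ax\le\eta$.
\item Estimate every $(Ax)_v$ to within $\theta$. Let $W_0$ consist of the
vertices whose estimate is at least $-3\theta$ and the vertices with
$x_v\ge N^{-0.99}$.
\item Learn $A_{W_0}$ with error probability $1/N$ (Theorem~\ref{thm:vandam}),
and set $W=W_0$.
\item Compute $y$ as in~\eqref{eq:restricted}, and apply the search of
Fact~\ref{fact:estimate} to $V\setminus W$. If it returns a vertex, query all
arcs at that vertex, add it to $W$, and repeat this step. Otherwise output the
optimal strategy of $A_W$ and its support.
\end{enumerate}

\begin{theorem}\label{thm:avg-upper}
A quantum algorithm with $(1/16+o(1))N^2$ queries outputs the optimal strategy
and the bipartisan set of a uniform tournament with probability $1-o(1)$.
\end{theorem}

\begin{proof}
W.h.p.\ all subroutines succeed, and \eqref{eq:good}, Lemma~\ref{lem:stable}
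and Lemma~\ref{lem:few}(b) with $\kappa=N^{-0.004}$ all hold. In particular
$\|x-p\|\le r$, and $(Ax)_v\le-2\theta$ for $v\notin W_0$.

\emph{Correctness.} For $z\in\{x,p\}$ we have $\ip z{Ax}\ge0$. Since
$Ax\le\eta$, this gives $\|z_{V\setminus W_0}\|_1\le\eta/\theta=N^{-0.075}$.
The entries of $x$ outside $W_0$ are less than $N^{-0.99}$, so
\begin{equation}\label{eq:tail}
\|x_{V\setminus W_0}\|\le r,\qquad\text{and hence}\qquad
\|p_{V\setminus W_0}\|\le2r.
\end{equation}
For any $W\supseteq W_0$, rescaling $p_W$ to a probability vector moves it by
$O(N^{-0.075}\|p\|)\le r$. The rescaled vector therefore lies in
$\mathcal K(x,W)$. So Step~4 is well defined, and~\eqref{eq:restricted} gives
$\sum_{v\in W}p_v(Ay)_v\le0$. On the other hand,
$\ip p{Ay}=-\ip y{Ap}\ge0$. Thus $\sum_{v\notin W}p_v(Ay)_v\ge0$. When the
algorithm stops, $(Ay)_v<0$ for all $v\notin W$. Hence $p$ is supported on $W$
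and is the optimal strategy of $A_W$.

\emph{Size of $W_0$.} A vertex of $W_0\setminus S$ satisfies
$x_v\ge N^{-0.99}$, or $|(A(x-p))_v|\ge\theta$, or $|(Ap)_v|\le5\theta$. There
are at most $N^{0.99}$ vertices of the first kind and at most
$K^2Nr^2/\theta^2=K^2N^{0.992}$ of the second. By Lemma~\ref{lem:few}(b), there
are $o(N)$ of the third. Hence $|W_0|\le N/2+o(N)$.

\emph{Number of rounds.} Suppose that Step~4 adds vertices $v_1,\dots,v_j$,
where $j=\lceil N^{0.993}\rceil$, using vectors $y_1,\dots,y_j$. Then
$(A(y_i-x))_{v_i}\ge\theta$ for each $i$. By~\eqref{eq:tail}, we have
$\sum_i|(Ax_{V\setminus W_0})_{v_i}|\le K\sqrt{jN}\,r\le j\theta/2$. So
\begin{equation}\label{eq:mart}
\sum_{i=1}^j\bigl(A(y_i-x_{W_0})\bigr)_{v_i}\ge j\theta/2.
\end{equation}

We bound the probability of~\eqref{eq:mart} under the unconditioned uniform
distribution. Fix in advance a rounded vector $x$, a set $W_0$ with
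$\|x_{V\setminus W_0}\|\le r$, and distinct vertices $v_1,\dots,v_j$ outside
$W_0$. Put $W_i=W_0\cup\{v_1,\dots,v_i\}$. Define $y_i$ by our rule applied to
$W_{i-1}$, taking $y_i=x_{W_0}$ if $\mathcal K(x,W_{i-1})$ is empty. The vector
$y_i-x_{W_0}$ has norm at most $5r$, is supported on $W_{i-1}$, and is
determined by $A_{W_{i-1}}$. The arcs between $v_i$ and $W_{i-1}$ are
independent of $A_{W_{i-1}}$. So the left side of~\eqref{eq:mart} is a
martingale with subgaussian increments of variance parameter $25r^2$. The
probability of~\eqref{eq:mart} is at most
\[
\exp\bigl(-j\theta^2/(200r^2)\bigr)\le\exp(-N^{1.001}/200).
\]
There are $\exp(O(N\log N))$ choices of $x$, $W_0$ and the sequence. Hence
w.h.p.\ Step~4 adds fewer than $j$ vertices.

\emph{Cost.} Step~1 makes $\tilde O(N^{1.95})$ queries, Step~2 makes
$\tilde O(N^{1.505})$, and Step~4 makes
$\tilde O(j\sqrt N/\theta)=\tilde O(N^{1.998})$ in total. Step~3 makes
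\[
\frac12\binom{|W_0|}2+O(N\sqrt{\log N})\le(1/16+o(1))N^2
\]
queries. We stop the algorithm if it exceeds these bounds or if
$\mathcal K(x,W)$ is empty, which happens with probability $o(1)$.
\end{proof}

\end{document}
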